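# The Limits of Prices and the Information Cost of Coordination in Large Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems in which $N$ participants with nonconvex action sets minimize their private costs plus a smooth convex cost of $M$ common goods. When the data are normalized, a linear price with coordinated tie-breaking loses $\mathcal O(M)$, by the Shapley–Folkman lemma. We ask what a fully informed coordinator must announce in order to do better.

We first prove that concise prices cannot improve this order. If $N/M$ exceeds an absolute constant, every family of tariffs on the goods indexed by at most $cN/\log(N/M)$ bits loses $\Omega(M)$ on some instance. This holds even if the tariffs are nonlinear and personalized and ties are broken optimally.

We then show that a short public signal of another kind makes the loss arbitrarily small, provided that participants follow a protocol. For loss $\epsilon\le1$, it takes $\mathcal O(M^2\log^2(N/\epsilon)\log(Nk))$ bits when each participant has at most $k$ actions, and $\mathcal O(M^3\log^3(N/\epsilon))$ bits for arbitrary compact action sets. For $2\le M\le N$, polynomially many actions and $\epsilon\le2^{-10}$, the optimal length is $\min\{N,M^2\log^2(1/\epsilon)\}$, up to factors polynomial in $\log N$. These results concern information and place no limit on computation.

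**Keywords:** nonconvex optimization, price of anarchy, Shapley–Folkman lemma, nonlinear pricing, coordination complexity.

## 1 Introduction

A price lets a large population act on a small amount of shared information. In a convex economy, one number per good tells the participants almost everything that they need to know about one another. Start-up costs, indivisible equipment and discrete schedules break this arrangement. This paper measures how much must be announced in their presence, and in what form.

We consider the problem

$$\text{minimize }\Big\{F(x)=\sum_{i=1}^Np_i(x_i)+f\Big(\sum_{i=1}^Ng_i(x_i)\Big)\Big\},\qquad\text{subject to }x_i\in\mathcal X_i,\quad i=1,\dots,N.\tag{1}$$

Each $\mathcal X_i$ is nonempty and compact. The cost $p_i:\mathcal X_i\to\Re$ and the impact $g_i:\mathcal X_i\to\Re^M$ are continuous. The *loss* of a profile $x$ is $F(x)-F^*$, where $F^*$ is the optimal value. Unless stated otherwise, the data are normalized as in Section 2.

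Wang [26] asked whether best responses to a suitable price can solve (1). She proved that a linear price, together with a central choice among best responses, gives a loss that is independent of $N$. Bonnans et al. [3] sharpened the gap estimate from $\mathcal O(M^2)$ to $\mathcal O(M)$. Wang also showed by example that leaving the choice to the participants can be very costly. Her work leaves the following question:

> Can a better price remove the remaining loss? If not, how much coordination does it take to remove it?

We give three results.

1. **Concise prices stop at the Shapley–Folkman order** (Theorem 1). Let $N/M$ exceed an absolute constant. Any system of tariffs that guarantees a loss below $2^{-19}M$ needs $\Omega(N/\log(N/M))$ bits, even when each participant has at most two actions. In that case $N$ bits would suffice to dictate every action.

2. **A short list of examples identifies an optimum** (Theorems 2 and 3). Suppose that impacts are integer vectors with entries bounded by $\Delta$, and that each participant has at most $k$ actions. The coordinator publishes the results of $\mathcal O(M\log(2M\Delta)\log(Nk))$ comparisons between pairs of actions. From this list and its own data, each participant recovers its part of an exact optimum. Rounding gives the bounds in the abstract for real data.

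3. **The quadratic length is necessary** (Theorem 4). For small $\epsilon$ and polynomially many actions, our upper bound is optimal up to powers of $\log N$ until it reaches $N$. For $\epsilon$ between a constant and a small multiple of $M$, at least $\Omega(\min\{N,M^2/\epsilon\})$ bits are needed.

For a fixed number of goods, two actions and a small constant loss, prices therefore need $\Omega(N/\log N)$ bits, whereas general signals need $\mathcal O(\log^3N)$.

Bounds based on the Shapley–Folkman lemma go back to Starr [24] and to Aubin and Ekeland [2]; see [18, 25] for constructive versions. Dey and Xu [6] obtain a vanishing gap under further smoothness assumptions. Integer optima can be supported exactly by artificial goods [13], by price functions [27], or by separate prices on the integer decisions [21]. These constructions come with no bound on the announcement that is sublinear in $N$. Theorem 1 shows that, in the worst case, tariffs on the common goods must have nearly linear size.

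Our model of signals is the *coordination complexity* of Cummings, Ligett, Radhakrishnan, Roth and Wu [5], which is the closest earlier work. They coordinate separable convex programs by announcing one regularized price vector, of roughly $M\log(N/\epsilon)$ bits. Our results show that dropping convexity essentially squares this length. For integer programs, the proximity theorem of Eisenbrand and Weismantel [9] allows one to list corrections to a linear programming solution. Their number is bounded by $M(2M\Delta+1)^M$, which is exponential in $M$. The lower bounds of Calsamiglia [4] and of Nisan and Segal [20] concern a harder task, in which the participants must also verify efficiency.

Several of our tools come from learning theory, and we credit them where they are used. Hsu et al. [15] have applied that theory to markets in order to study how well prices carry over to new buyers.

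**Outline** Section 2 defines price systems and signals. Section 3 proves the lower bound for prices. Section 4 constructs short signals, and Section 5 bounds their length from below. Section 6 concludes.

**Notation** Logarithms are to base 2, except for $\ln$. We write $\|\cdot\|$ for the Euclidean norm and $e_l$ for the $l$th unit vector. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $N\ge2$ and $1\le M\le N$.

## 2 Prices and Signals

We call an instance of (1) *normalized* if the following conditions hold:

- $|p_i|\le1$ and $\|g_i\|\le1$ on $\mathcal X_i$, for every $i$;
- $f$ is convex, $\nabla f$ is 1-Lipschitz, and $\|\nabla f(0)\|\le N$.

In both models below, the coordinator sees the entire instance and has unlimited computing power.

A *tariff profile* is a tuple $\pi=(\pi_1,\dots,\pi_N)$ of arbitrary functions $\pi_i:\Re^M\to\Re$. A *best response* of participant $i$ minimizes $p_i(x_i)+\pi_i(g_i(x_i))$ over $\mathcal X_i$.

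A *price system with $\ell$ bits and $d$ parameters* is a union of at most $2^\ell$ affine spaces of tariff profiles, each of dimension at most $d$. It is fixed before the instance is seen. The coordinator then picks a member of the system and breaks all ties among best responses, at no charge.

Linear prices have $\ell=0$ and $d=M$. Any family of $2^\ell$ tariff profiles has $d=0$. The following known estimate is our benchmark [3, 26]. We include the argument in our normalization.

**Proposition 1** *Every normalized instance has a linear price and a profile of best responses to it with loss at most $M/2$.*

*Proof.* Minimize $\sum_ic_i+f(\sum_iy_i)$ over $(c_i,y_i)\in\operatorname{conv}\{(p_i(x_i),g_i(x_i)):x_i\in\mathcal X_i\}$. Let $(\bar c,\bar y)$ be a minimizer. Its value is at most $F^*$. By first-order optimality, each $(\bar c_i,\bar y_i)$ is a mixture of best responses to $\mu=\nabla f(\sum_i\bar y_i)$.

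By the Shapley–Folkman lemma [24], there are independent random best responses $x_i$, all but at most $M$ of them deterministic, with $\mathbf E\sum_ig_i(x_i)=\sum_i\bar y_i$. The function $p_i+\mu^Tg_i$ is constant on best responses, so $\mathbf E\sum_ip_i(x_i)=\sum_i\bar c_i$. Each random impact has variance at most 1. Smoothness of $f$ now gives $\mathbf EF(x)\le F^*+M/2$. ■

A *protocol of length $\ell$* consists of an encoding rule and a decoding rule [5]. The coordinator maps the instance to a public signal in $\{0,1\}^\ell$. Participant $i$ maps the signal, its index and its own data $(\mathcal X_i,p_i,g_i)$ to an action. The rules may depend on the size and accuracy parameters. Participants are assumed to follow the decoding rule, whether or not it serves their own interest.

## 3 The Price of Anarchy of Concise Price Systems

In this section we show that the order of loss in Proposition 1 is optimal among all price systems of moderate size.

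### 3.1 Preliminaries

Let $P=2^h$. An *interval of level $l$*, where $0\le l\le h$, is a dyadic subinterval of $[0,1]$ of length $2^l/P$. For $\pi:[0,1]\to\Re$ and $I=[a,b]$, write $\pi(I)=\pi(b)-\pi(a)$.

A function that is steep on most short intervals, yet rises little overall, must often decrease. The next lemma makes this precise. Its use of all dyadic scales follows monotonicity testing [10].

**Lemma 1** *Let $\gamma>0$ and $\pi([0,1])\le\gamma/2$. Let $\eta$ be the fraction of level-0 intervals with $\pi(I)<\gamma/P$. Let $\eta_l$ be the fraction of level-$l$ intervals with $\pi(I)<0$. Then*

$$\eta+\sum_{l=0}^{h-1}\eta_l\ge\frac12.$$

*Proof.* Let $s(I)$ be the number $\pi(I)/(\gamma|I|)$ truncated to $[0,1]$, and let $A_l$ be its average over level $l$. Then $A_0\ge1-\eta$ and $A_h\le1/2$.

Let $I$ have halves $I'$ and $I''$. If $\pi(I')$ and $\pi(I'')$ are nonnegative, concavity of $\min\{\cdot,1\}$ gives $s(I)\ge(s(I')+s(I''))/2$. Otherwise this average is at most $1/2$, so $s(I)$ falls short of it by at most $1/2$.

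The second case occurs for at most a fraction $2\eta_l$ of the intervals of level $l+1$. Hence $A_{l+1}\ge A_l-\eta_l$. Summing over $l$ proves the lemma. ■

We also use a standard count, which follows from Dudley's dimension bound [7] and Sauer's lemma [23].

**Lemma 2** *If $\psi$ ranges over an affine space of dimension at most $d$ of real functions on $q$ points, then the set $\{\psi<0\}$ takes at most $(q+1)^d$ values.*

### 3.2 Main Result on Prices

**Theorem 1 (Limit of Concise Prices)** *There are absolute constants $c,C>0$ with the following property. Let $N\ge CM$, and consider a price system with $\ell$ bits and $d$ parameters such that*

$$\ell+d\log N\le\frac{cN}{\log(N/M)}.$$

*Then there is a normalized instance, with at most two actions per participant and $f(y)=\frac12\|y-t\|^2$, on which every profile of best responses to every member of the system has loss at least $2^{-19}M$.*

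*Proof.* Put $n=\lfloor N/M\rfloor$ and $\gamma=2^{-16}$. Choose $P=2^h$ with $4n\le P<8n$. Assign $n$ participants to each good. Any remaining participant has one action, with zero cost and zero impact.

**The random instance.** An assigned participant affects only its own good, so we regard its impact as a number in $[0,1]$. It may *stay*, at cost 0, or *move*. Its type is drawn independently as follows, with intervals chosen uniformly within their level.

| Type | Probability | Impact if it stays, and if it moves | Cost of moving |
|---|---|---|---|
| eager | $1/4$ | left and right end of a level-0 interval | $-\gamma/P$ |
| neutral of level $l$, $0\le l<h$ | $w_l=(2^{-l}+1/h)/8$ | left and right end of a level-$l$ interval | $0$ |
| returning | the rest, at least $3/8$ | $1$ and $0$ | $\gamma/2$ |

Let $t$ be the total impact when everyone stays. The instance is normalized, and $F^*\le0$.

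**One tariff profile.** Fix $\pi$. Call a participant *forced* if it strictly prefers to move. Define $Y_i\in[0,1]$ as follows:

- $Y_i=0$ if $i$ is not forced;
- $Y_i=1$ if $i$ is forced and returning;
- $Y_i=\min\{1,P|I|/h\}$ if $i$ is forced and is eager or neutral with interval $I$.

If $\pi_i([0,1])>\gamma/2$, the returning type is forced, so $\mathbf EY_i\ge3/8$. Otherwise Lemma 1 applies to $\pi_i$ along the axis of its good. Since $w_l\min\{1,2^l/h\}\ge1/(8h)$, we obtain

$$\mathbf EY_i\ge\frac{\eta}{4h}+\sum_{l<h}\frac{\eta_l}{8h}\ge\frac1{16h}.$$

Thus $\mathbf EY_i\ge1/(16h)$ in both cases.

Call a good *disturbed* if the sum of $Y_i$ over its participants exceeds $n/(32h)$. By the Chernoff bound, a good is undisturbed with probability at most $e^{-n/(128h)}$. Different goods are independent, so

$$\mathbf P(\text{more than }M/4\text{ goods are undisturbed})\le2^Me^{-Mn/(512h)}.\tag{2}$$

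**All tariff profiles.** The event in (2) depends on $\pi$ only through the set of forced pairs (participant, type). Each participant has fewer than $3P$ possible types, so there are at most $24N^2$ pairs. The net cost of moving for each pair is affine in $\pi$.

By Lemma 2, the price system produces at most $2^\ell(24N^2+1)^d$ sets of forced pairs. We have $Mn\ge N/2$ and $h\le\log(8N/M)$. For $C$ large and $c$ small, it follows that

$$2^\ell(24N^2+1)^d\,2^Me^{-Mn/(512h)}<1.$$

We may therefore fix an instance on which every member of the system disturbs at least $3M/4$ goods.

**The loss.** Take any member of the system and any profile of best responses to it. Write $F=\sum_jF_j$, where $F_j$ is the cost of the participants assigned to good $j$ plus $u_j^2/2$. Here $u_j$ is their net displacement from staying.

The eager participants of one good save at most $n\gamma/P\le\gamma/4$ in total. Hence $F_j\ge-\gamma/4$ for every $j$.

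Now let $j$ be disturbed. If one of its returning participants moves, then $F_j\ge\gamma/2-\gamma/4=\gamma/4$. If none moves, then none is forced and all moves are to the right. In that case, summing over the participants of good $j$,

$$u_j\ge\frac hP\sum_iY_i>\frac n{32P}>2^{-8}.$$

This again gives $F_j\ge2^{-17}-\gamma/4=\gamma/4$. Consequently

$$F-F^*\ge\frac{3M}4\cdot\frac\gamma4-\frac M4\cdot\frac\gamma4=2^{-19}M.\qquad■$$

## 4 Coordination by Public Examples

In linear programming, an optimal basis determines the reduced cost of every other column. We now find a short list that plays a similar role for integer problems. The list does not certify optimality, but it tells each participant what to do.

### 4.1 Predicting a Comparison

Let $\Delta\ge1$ be an integer. Participant $i$ has a set of *outcomes*

$$\mathcal S_i\subset\Re\times\{-\Delta,\dots,\Delta\}^M,\qquad1\le|\mathcal S_i|\le k.$$

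An outcome consists of a cost and an impact. We order outcomes lexicographically and write $\prec$ for this order.

Fix an attainable total impact $t$. Among the profiles with total impact $t$ and least total cost, let $a=(a_1,\dots,a_N)$ be the lexicographically first.

A *question* addressed to $i$ is a triple $(i,u,u')$, where $u\prec u'$ are outcomes. It is *relevant* if $u,u'\in\mathcal S_i$ and $a_i\in\{u,u'\}$. Its *answer* is then 0 if $a_i=u$, and 1 if $a_i=u'$. There are fewer than $Nk$ relevant questions.

Let $Q$ be a set of questions addressed to distinct participants, listed by increasing index. A string $\sigma\in\{0,1\}^Q$ selects one outcome from each question. Call $\sigma$ *canonical* if it has least cost among the strings with the same total impact, and is lexicographically first among the strings of that impact and cost. The set $H(Q)$ of canonical strings is determined by $Q$ alone.

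**Lemma 3** *We have $|H(Q)|\le(2|Q|\Delta+1)^M$. If all questions in $Q$ are relevant, their string of answers lies in $H(Q)$.*

*Proof.* There is one canonical string for each total impact, and this total lies in $\{-|Q|\Delta,\dots,|Q|\Delta\}^M$.

Suppose that the string of answers is not canonical. In the profile $a$, replace the outcomes of these participants by those of the canonical string with the same impact. The total impact remains $t$. Either the cost falls, or it stays the same and the profile becomes lexicographically smaller. Both contradict the choice of $a$. ■

Eisenbrand and Shmonin [8] use a similar count of subset sums to obtain sparse integer solutions. We combine it with the halving rule [16] and the leave-one-out argument of [14].

Let $D$ be the least positive integer with $D\ge4M\log(2D\Delta+1)$. Then $D=\mathcal O(M\log(2M\Delta))$.

---

**Algorithm 1** Predicting an Answer from Examples

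**Input:** a list $E$ of $D-1$ relevant questions with their answers, and a question $q=(i,u,u')$.

1: If a question in $E$ is addressed to $i$, its answer reveals $a_i$. Output 0 if $a_i=u$, output 1 otherwise, and stop.

2: Let $Q$ consist of $q$ and the questions in $E$ whose participant occurs exactly once in $E$.

3: Keep the strings in $H(Q)$ that agree with the given answers on all questions preceding $q$.

**Output:** the majority value at $q$ among these strings, with ties resolved as 0.

---

**Lemma 4** *Take any list of $D$ relevant questions, with repetitions allowed. Predict each answer by Algorithm 1 from the other $D-1$ entries. At most $D/4$ predictions are wrong.*

*Proof.* If a participant occurs more than once, Step 1 answers its questions correctly. Let $Q$ be the set of remaining questions. For each of them, Step 2 constructs this same set $Q$.

Go through $Q$ in order, retaining the canonical strings that agree with the answers seen so far. Each wrong prediction removes at least half of the retained strings. By Lemma 3, the true string is always retained. So there are at most $\log|H(Q)|\le D/4$ wrong predictions. ■

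### 4.2 Main Results on Signals

We turn a small average error into no error by a majority vote. This step is the standard construction of sample compression schemes [12, 19]; see also [1] for partially defined concepts.

**Theorem 2 (Exact Coordination)** *There is a decoding rule, depending only on $N,M,\Delta,k$, with the following property. For all outcome sets as in Section 4.1 and every attainable $t$, there is a list of*

$$\mathcal O\big(M\log(2M\Delta)\log(Nk)\big)$$

*answered questions from which each participant, knowing only $i$ and $\mathcal S_i$, recovers $a_i$. The resulting profile has total impact exactly $t$, and least cost among such profiles.*

*Proof.* If no question is relevant, every $\mathcal S_i$ is a singleton and there is nothing to announce.

Otherwise, take any distribution on the relevant questions and draw $D$ questions independently from it. By Lemma 4 and symmetry, the prediction of the last answer from the others is wrong with probability at most $1/4$. Hence some list $E$ has error probability at most $1/4$ under this distribution.

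There are finitely many lists and relevant questions. By the minimax theorem, there is a distribution on lists under which every relevant question is answered wrongly with probability at most $1/4$.

Draw $R=\lceil8\ln(Nk)\rceil$ lists independently from this distribution. By Hoeffding's inequality, at least half of them err on a given relevant question with probability at most $e^{-R/8}\le1/(Nk)$. So there are lists $E_1,\dots,E_R$ such that, on every relevant question, a strict majority is correct. The coordinator publishes them.

Participant $i$ compares each pair of its outcomes by running Algorithm 1 with all $R$ lists. It selects an outcome that wins a strict majority against every other. Every comparison involving $a_i$ is relevant, so $a_i$ wins all of them. It is therefore the only outcome that can be selected. The announcement contains $R(D-1)$ questions. ■

Theorem 2 makes no assumption on $f$. By taking $t$ to be the total impact of an optimum, it solves (1) exactly whenever impacts are bounded integers. This includes problems with hard constraints and arbitrary real costs.

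**Theorem 3 (Length of a Sufficient Signal)** *Let $0<\epsilon\le1$. There are deterministic protocols with loss at most $\epsilon$ on all normalized instances, with the following lengths.*

*(a) If each participant has at most $k$ actions, the length is $\mathcal O(M^2\log^2(N/\epsilon)\log(Nk))$.*

*(b) For arbitrary compact action sets, the length is $\mathcal O(M^3\log^3(N/\epsilon))$.*

*Proof.* Put $\Delta=\lceil3N^3/\epsilon\rceil$ and

$$\mathcal S_i=\{(\lfloor\Delta p_i(x_i)\rfloor,\lfloor\Delta g_i(x_i)\rfloor):x_i\in\mathcal X_i\},$$

with rounding taken in each coordinate. Let $t$ be the total rounded impact of an optimum $x^*$. Apply Theorem 2, and let participant $i$ take any action $x_i$ whose rounded outcome is $a_i$.

The total private cost of $x$ exceeds that of $x^*$ by at most $N/\Delta$. Their total impacts differ by at most $N/\Delta$ in each coordinate. Both totals lie in the ball of radius $N$, on which $f$ is $2N$-Lipschitz. Thus

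$$F(x)-F^*\le\frac N\Delta+\frac{2N^2\sqrt M}\Delta\le\epsilon.$$

An answered question takes $\mathcal O(M\log(N/\epsilon))$ bits, which proves (a). For (b), use $|\mathcal S_i|\le(2\Delta+1)^{M+1}$. ■

The proof uses only the Lipschitz bound on $f$, and not its convexity or smoothness.

## 5 The Necessary Length of a Signal

### 5.1 A Family of Hard Instances

We construct instances in which each participant faces one step of a binary search. The idea of searching for many weights against a common scale comes from lower bounds for learning halfspaces [17]. Feldman and Xiao [11] relate such search trees to one-way communication. To make every error costly in the Euclidean norm, we place the scale in a dense lattice, obtained by the greedy method of Rogers [22].

**Lemma 5** *Let $m,r\ge1$ be integers, and let $\rho=2^{-r-3}$. Some lattice $\Lambda\subset\Re^m$ has minimum distance at least $\rho$ and at least $2^{rm}$ points of norm at most $1/2$.*

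*Proof.* Start with $\Lambda=\rho\mathbb Z^m$. While some $y\in\frac12\Lambda$ has distance at least $\rho$ from $\Lambda$, replace $\Lambda$ by the lattice $\Lambda\cup(y+\Lambda)$. This keeps the minimum distance at least $\rho$ and doubles the density, so the process stops.

At the end, the covering radius $\nu$ satisfies $\nu\le\nu/2+\rho$. Hence $\nu\le2\rho\le1/4$. The balls of radius $2\rho$ around lattice points of norm at most $1/2$ therefore cover the ball of radius $1/4$. Comparing volumes gives at least $(8\rho)^{-m}=2^{rm}$ such points. ■

**Lemma 6** *Let $m,r,\rho$ be as in Lemma 5. Put $J=1+\lfloor r/\log(N+1)\rfloor$, and let $1\le n\le\min\{N,m^2rJ\}$. There are independent fair bits $x_1^*,\dots,x_n^*$ and random vectors $v_1,\dots,v_n$ in the unit ball of $\Re^{2m}$ such that:*

*(a) $v_i$ is determined by $x_1^*,\dots,x_{i-1}^*$;*

*(b) every $x\in\{0,1\}^n$ other than $x^*$ satisfies $\|\sum_i(x_i^*-x_i)v_i\|\ge\rho$.*

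*Proof.* Take distinct points $w_1,\dots,w_{2^{rm}-1}\in\Lambda$ of norm at most $1/2$. Number them so that a generic linear functional $\varphi$ is strictly increasing along the list. Define $mJ$ *markers* in $\Re^m$ by

$$\tfrac12(N+1)^{-s}e_l,\qquad0\le s<J,\quad1\le l\le m.$$

The markers lie in a lattice of minimum distance $\frac12(N+1)^{-(J-1)}\ge\rho$. By considering the last nonzero digit in base $N+1$, we see that they have no nontrivial integer relation with coefficients in $[-N,N]$.

For each marker $u$, draw $\kappa_u$ independently and uniformly from $\{0,\dots,2^{rm}-1\}$. Choose a real number $\lambda_u$ with $\varphi(w_j)<\lambda_u$ for $j\le\kappa_u$ and $\varphi(w_j)>\lambda_u$ for $j>\kappa_u$.

Binary search finds $\kappa_u$ by $rm$ tests of the form "$j\le\kappa_u$?". The results are the binary digits of $\kappa_u$, and each tested index is determined by the earlier results. Run these searches one after another and keep the first $n$ tests. If test $i$ concerns marker $u_i$ and index $j_i$, set

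$$v_i=(-w_{j_i},u_i),\qquad x_i^*=1\ \text{ if and only if }\ j_i\le\kappa_{u_i}.$$

This gives (a).

For (b), let $z=x^*-x\ne0$. Each nonzero $z_i$ has the sign of $\lambda_{u_i}-\varphi(w_{j_i})$, so

$$\sum_iz_i\big(\lambda_{u_i}-\varphi(w_{j_i})\big)>0.\tag{3}$$

Suppose that $\sum_iz_iv_i=0$. Then $\sum_iz_iw_{j_i}=0$. Moreover, for each marker the corresponding $z_i$ sum to zero, since these sums lie in $[-N,N]$. The left side of (3) then vanishes, a contradiction. Hence $\sum_iz_iv_i$ is a nonzero point of a lattice with minimum distance at least $\rho$. ■

### 5.2 Main Result on Signal Length

**Theorem 4 (Length of a Necessary Signal)** *Let $2\le M\le N$. Consider normalized instances with at most two actions per participant, zero private costs and $f(y)=\frac12\|y-t\|^2$. Suppose that a protocol of length $\ell$, possibly using shared randomness, has loss at most $\epsilon$ with probability at least $2/3$ on each of them.*

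*(a) If $0<\epsilon\le2^{-10}$, then*

$$\ell=\Omega\left(\min\left\{N,\ M^2\log\frac1\epsilon\,\Big(1+\frac{\log(1/\epsilon)}{\log N}\Big)\right\}\right).$$

*(b) If $2^{-10}\le\epsilon\le2^{-14}M$, then $\ell=\Omega(\min\{N,M^2/\epsilon\})$.*

*Proof.* A *block* consists of $n$ participants and $2m$ goods, generated by Lemma 6. Participant $i$ chooses $x_i\in\{0,1\}$ and has impact $x_iv_i$. The target in these goods is $\sum_ix_i^*v_i$.

We use independent blocks on disjoint sets of goods. Unused participants have zero impact, and unused goods have target zero. The instance is normalized and $F^*=0$. A block is *solved* if its participants play $x^*$. By Lemma 6(b), each unsolved block contributes at least $\rho^2/2$ to the loss.

By averaging, fix the randomness of the protocol so that it succeeds with probability at least $2/3$ over this random instance. For any one fixed signal, the action of participant $i$ is a function of $v_i$. By Lemma 6(a), that signal solves a given block with probability exactly $2^{-n}$. These events are independent across blocks.

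(a) Use one block, with

$$m=\lfloor M/2\rfloor,\qquad r=\lfloor(\log(1/\epsilon)-8)/2\rfloor\ge1,\qquad n=\min\{N,m^2rJ\}.$$

Then $\rho^2/2\ge2\epsilon$, so the block must be solved. A union bound over the signals gives $2^{\ell-n}\ge2/3$, and hence $\ell\ge n$. The claim follows from $r=\Omega(\log(1/\epsilon))$ and $J\ge\max\{1,r/\log(N+1)\}$.

(b) Use $b=\lceil2^{10}\epsilon\rceil\le M/8$ blocks, with

$$r=1,\qquad m=\lfloor M/(2b)\rfloor\ge4,\qquad n=\min\{m^2,\lfloor N/b\rfloor\}\ge8.$$

Each unsolved block contributes at least $2^{-9}$, so at least half of the blocks must be solved. A union bound over the signals and the sets of solved blocks gives $2^{\ell+b-nb/2}\ge2/3$. Therefore

$$\ell\ge\frac{nb}2-b-1\ge\frac{nb}4=\Omega\big(\min\{N,M^2/\epsilon\}\big).\qquad■$$

**Corollary 1** *Let $2\le M\le N$ and $0<\epsilon\le2^{-10}$. Let $k\ge2$ be bounded by a fixed polynomial in $N$. The least length of a protocol with loss at most $\epsilon$ on all normalized instances with at most $k$ actions per participant is*

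$$\min\{N,\ M^2\log^2(1/\epsilon)\},$$

*up to factors polynomial in $\log N$.*

*Proof.* Theorem 4(a) gives the lower bound. For the upper bound, use either Theorem 3(a) or the $N\lceil\log k\rceil$ bits that name every action. ■

### 5.3 Remarks on Complexity

Algorithm 1 can be carried out by enumerating $2^D=(2M\Delta)^{\mathcal O(M)}$ strings. For fixed $M$, and given the rounded outcome sets, decoding in Theorem 3 therefore takes time polynomial in $N/\epsilon$. We claim no efficient algorithm when $M$ grows. The coordinator's task includes solving the rounded problem.

The lower bounds change little if the participants know $f$. In Theorem 4, the target lies in a fixed lattice of minimum distance at least $\rho$ and has norm at most $N$. Revealing it saves at most $\lceil M\log(2N/\rho+1)\rceil$ bits.

## 6 Concluding Remarks

We can now answer the question of Section 1 for normalized problems. In the worst case, a concise system of tariffs improves on linear prices by at most a constant factor. If participants follow a protocol, a short public list of comparisons brings them arbitrarily close to the optimum. With polynomially many actions and a small target loss, the necessary length is essentially the square of the length of a price vector, until it reaches $N$.

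Two questions remain open. For unrestricted compact action sets, the exponent of $M$ lies between two and three. For losses between a constant and $M$, we have not proved an upper bound matching the lower bound $M^2/\epsilon$.
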